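\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\jb}[1]{\langle #1\rangle}
\title{\textbf{A Note on the Domains Where GHHs and Shallow Networks Are Universal}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this note we study which unbounded domains allow universal $L^p$ approximation by shallow models. Lu showed that no nonzero one-hidden-layer network is integrable on $\R^n$, while Wang and Qu obtained universality on a strip. For generalized hinging hyperplanes (GHH) we settle every convex domain, every order and every $1\le p<\infty$. The least order that is universal in $L^1$ is $\min\{\ell+1,n\}$, where $\ell$ is the largest dimension of an affine subspace inside the domain. On non-convex domains we find an obstruction of a different kind. If the directions at infinity of a closed set are connected and miss a hyperplane, then one-hidden-layer networks are universal near the set exactly when its Cayley transform is polynomially convex. For example, two funnels joined by two thin channels admit universal approximation if the channels follow $y=\pm(1+t^2/2)$, but not if they follow $y=\pm\sqrt{1+t^2}$. We also construct, for each $p_0\in(1,2)$, a planar domain on which shallow ReLU networks are universal in $L^p$ exactly for $p\ge p_0$.
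\end{abstract}

\section{Introduction}
We ask how far the impossibility results of Lu \cite{lu} extend from $\R^n$ to smaller unbounded domains. We first recall the two models involved and what is known about them. Throughout, $n\ge2$, $1\le p<\infty$, and $q$ is the exponent conjugate to $p$. We write $\jb{x}=(1+|x|^2)^{1/2}$ and $\Delta_vf(x)=f(x+v)-f(x)$.

\subsection{GHHs and One-Hidden-Layer Networks}

\begin{defn}[$k$-HH]
A hinge of order $k$ is a maximum of $k+1$ affine functions. A $k$-HH is a finite linear combination of such hinges.
\end{defn}

\begin{thm}[Theorem 1 in \cite{ws}]\label{thm:ws}
Every continuous piecewise linear (CPWL) function on $\R^k$ with finitely many pieces is a $k$-HH.
\end{thm}

\begin{defn}[Network]
Fix a continuous non-polynomial $\sigma:\R\to\R$ for which there are polynomials $P_\pm$ with $\sigma(s)-P_\pm(s)=O(|s|^{-N})$ as $s\to\pm\infty$, for every $N$. A network is a finite linear combination of units $\sigma(\xi\cdot x+b)$.
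\end{defn}

This covers ReLU and its powers, the logistic function, $\tanh$, softplus, ELU and GELU. The ReLU networks are exactly the $1$-HHs.

\subsection{Universality on Unbounded Domains}

\begin{defn}[Universality]
A model is universal in $L^p(\Omega)$ if those of its members that lie in $L^p(\Omega)$ are dense there. An annihilator is a function $\varphi\in L^q(\Omega)$, extended by zero, that is orthogonal to all these members.
\end{defn}

By the Hahn--Banach theorem, universality means that $0$ is the only annihilator.

Using a differencing argument that he credits to F.~Petrov, Lu \cite{lu} proved that an integrable finite sum of periodic functions on $\R^n$ vanishes. He deduced that $(n-2)$-HHs miss some CPWL functions and that networks are not universal in $L^1(\R^n)$. The first statement was sharpened to $(n-1)$-HHs in \cite{hbds}; see also \cite{kmps}.

The closest earlier work is that of Wang and Qu \cite{wq}. For common activations they proved universality in $L^p(\R\times[0,1]^{n-1})$ when $p>1$, and showed that no nonzero network lies in $L^p(\R\times\R_+)$. Other positive results on unbounded domains use the uniform norm \cite{vn}, a weight \cite{ns}, or a second hidden layer \cite{nwng}.

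This leaves the question of which property of the domain decides universality. We answer it for all convex domains in Theorem \ref{thm:convex}, and for a large class of non-convex domains in Theorem \ref{thm:main}. We are not aware of an earlier criterion of either kind.

\section{Main Results}

\subsection{Convex Domains}
Call a function on $\R^n$ \emph{$k$-dimensional} if it is invariant under translation by some subspace of dimension $n-k$. Subtracting one of its affine pieces from a hinge of order $k$ leaves a $k$-dimensional function. So for $1\le k<n$, every $k$-HH is a finite sum of Lipschitz $k$-dimensional functions.

In suitable linear coordinates, every nonempty open convex set has the form $\Omega=\R^\ell\times K$, where $K$ contains no line. The borderline case $k=\ell$ rests on the following lemma.

\begin{lem}\label{lem:marginal}
Let $1\le k<n$, let $K\subset\R^{n-k}$ be open, convex and bounded, and let $f$ be a $k$-HH in $L^p(\R^k\times K)$. Then $f$ has bounded support in $\R^k\times K$, and $If(y)=\int_{\R^k}f(x,y)\,dx$ is a polynomial of degree at most $k+1$ on $K$.
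\end{lem}

\begin{proof}
An unbounded open convex set contains a half-infinite tube, on which no nonzero affine function is in $L^p$. Applying this to the convex pieces of $f$ gives the first claim.

Write $f=\sum_jf_j$, where $f_j$ is Lipschitz and invariant under a subspace $W_j$ of dimension $n-k$. Either $W_j$ contains a vector $(v_j,0)\ne0$, or $W_j$ is a graph over the $y$-space and $f_j(x,y)=g_j(x+M_jy)$. Choose $\chi=(\prod_j\partial_{v_j})\chi_0$ with $\chi_0\in C_c^\infty(\R^k)$ and $\chi(0)=1$, where the product runs over the terms of the first kind. These terms integrate to zero against $\chi(x/R)$, so
\[
I_R(y):=\int f(x,y)\chi(x/R)\,dx=\sum_{\text{second kind}}\int g_j(x)\,\chi\Big(\frac{x-M_jy}{R}\Big)\,dx .
\]
Each $g_j$ grows at most linearly. Hence the derivatives of $I_R$ of order $k+2$ are $O(R^{k+1}R^{-k-2})$ on $K$. Since $I_R\to If$ uniformly on $K$ as $R\to\infty$, all distributional derivatives of $If$ of order $k+2$ vanish.
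\end{proof}

\begin{thm}\label{thm:convex}
Let $\Omega=\R^\ell\times K$ be a nonempty open convex set, where $K$ contains no line, and let $1\le k<n$.
\begin{enumerate}
\item If $k>\ell$, then $k$-HHs are universal in $L^p(\Omega)$ for every $p$.
\item If $k=\ell$ and $K$ is bounded, they are universal for $p>1$ but not for $p=1$. Their closure in $L^1(\Omega)$ consists of the functions $f$ for which $If$ is a polynomial of degree at most $k+1$.
\item In all other cases, every finite sum of $k$-dimensional functions that lies in $L^p(\Omega)$ vanishes almost everywhere on $\Omega$.
\end{enumerate}
\end{thm}

\begin{proof}
The first two parts use the classical device of differentiating in the weights \cite{llps}. The third is Lu's argument, run with one-sided translations.

(1) We may assume $k=\ell+1$. The normals of the half-spaces containing $K$ span $\R^{n-\ell}$, so $K$ lies in a translated simplicial cone. We can therefore choose affine coordinates $(u,s,y)\in\R^\ell\times\R\times\R^{n-k}$ with $|y|<s$ on $\Omega$.

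Let $\varphi$ be an annihilator, let $h$ be a compactly supported CPWL function on $\R^k$, and let $|\eta|\le1/2$. Then $h(u,s+\eta\cdot y)$ has bounded support in $\Omega$ and is a $k$-HH by Theorem \ref{thm:ws}. Thus
\[
\int\varphi(u,s,y)\,h(u,s+\eta\cdot y)\,du\,ds\,dy=0 .
\]
By uniform approximation this also holds for $h\in C_c^\infty(\R^k)$. Differentiating at $\eta=0$ shows that the moments $m_\alpha(u,s)=\int\varphi\,y^\alpha dy$ satisfy $\partial_s^{|\alpha|}m_\alpha=0$ as distributions. They vanish for $s<0$, hence everywhere. The $y$-slices of $\Omega$ are bounded, so $\varphi=0$.

(2) Let $\varphi(x,y)$ be an annihilator. The same argument applied to $h(x+(\eta\cdot y)e_j)$ gives $\partial_{x_j}^{|\alpha|}m_\alpha=0$ for $j=1,\dots,k$. So $m_\alpha$ is a polynomial in $L^q(\R^k)$. If $p>1$, it is zero and $\varphi=0$. If $p=1$, it is constant and $\varphi$ depends only on $y$.

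In the latter case take a compactly supported CPWL function $h$ on $\R^k$ with integral $1$, and an affine function $r(y)$ that is positive on $\overline K$. Multiplying through the maxima in a $k$-HH representation of $h$ shows that $f=r(y)h(x/r(y))$ agrees on $\Omega$ with a $k$-HH. We have $If=r^{k+1}$, and these powers span the polynomials of degree at most $k+1$. So $\varphi(y)$ is orthogonal on $K$ to those polynomials. Conversely, every such $\varphi\in L^\infty(K)$ is an annihilator by Lemma \ref{lem:marginal}. Duality now gives the stated closure.

(3) Every subspace $W$ of dimension $n-k$ contains some $v\ne0$ with $\Omega+v\subset\Omega$. This is clear if $W$ meets $\R^\ell\times\{0\}$ nontrivially. Otherwise $k=\ell$, the set $K$ is unbounded, and $W$ projects onto $\R^{n-\ell}$, so we can lift a recession direction of $K$.

Choosing such a vector for each summand of $f$ gives $\Delta_{v_1}\cdots\Delta_{v_m}f=0$. Each $\Delta_{v_j}$ maps $L^p(\Omega)$ to itself. It is injective, because a function in its kernel has the same norm on a ball $B\subset\Omega$ as on $B+Nv_j$ for every integer $N\ge1$. Hence $f=0$ in $L^p(\Omega)$.
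\end{proof}

Order $n$ is always universal by Theorem \ref{thm:ws}. So the least order that is universal in $L^1(\Omega)$ is $\min\{\ell+1,n\}$.

\subsection{Non-convex Domains}
We now turn to networks near a nonempty closed set $E\subset\R^n$. We work on the neighborhoods
\[
E_\delta=\bigcup_{x\in E}B(x,\delta\jb{x}),\qquad 0<\delta<1 .
\]
Theorem \ref{thm:critical} will show that without some thickening the answer can change at any exponent between $1$ and $2$.

\begin{defn}[Free vector]
The asymptotic cone $E_\infty$ is the set of limits of sequences $\varepsilon_jx_j$ with $x_j\in E$ and $\varepsilon_j\downarrow0$. A vector $\xi\ne0$ is free if $\xi\cdot v\ne0$ for all nonzero $v\in E_\infty$. It is $\delta$-free if $|\xi\cdot v|\ge\frac\delta2|\xi||v|$ for all $v\in E_\infty$.
\end{defn}

The set $F$ of free vectors is open. By compactness, $\jb{x}\le C\jb{\xi\cdot x}$ on $E$, locally uniformly in $\xi\in F$.

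We say that $F$ is \emph{connected up to sign} if $F=\Gamma\cup(-\Gamma)$ for a connected component $\Gamma$ of $F$. This holds whenever $F\neq\emptyset$ and the directions of $E_\infty$ form a connected subset of projective space. Indeed, for free $\xi,\xi'$ the sign of $(\xi\cdot v)(\xi'\cdot v)$ is then constant on $E_\infty\setminus\{0\}$, so a segment in $F$ joins $\xi$ to $\xi'$ or to $-\xi'$.

If $F\ne\emptyset$, we rotate so that $e_1$ is free and write $x=(t,y)\in\R\times\R^{n-1}$. The slices $E(t)=\{y:(t,y)\in E\}$ are then compact.

\begin{defn}[Polynomial flow]
A polynomial flow in $E$ is a measurable family of probability measures $\nu_t$ on $E(t)$, defined for almost every $t\in\R$, such that each moment $m_\alpha(t)=\int y^\alpha d\nu_t$ agrees almost everywhere with a polynomial of degree at most $|\alpha|$.
\end{defn}

A point mass moving along a line is the simplest example. Define the Cayley transform
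\[
\Pi(t,y)=(z,w)=\Big(\frac{t-i}{t+i},\ \frac{y}{t+i}\Big)\in\C\times\C^{n-1},\qquad S=\overline{\Pi(E)} .
\]
The set $S$ is compact. It is called \emph{polynomially convex} if for each $\zeta\in\C^n\setminus S$ some complex polynomial $G$ satisfies $|G(\zeta)|>\max_S|G|$.

On $S$ we have $\bar z=1/z$ and $\bar w=w/z$. Since $z=1-2i/(t+i)$, the polynomials in $(z,w)$ pull back to the span of the functions
\begin{equation}\label{eq:span}
y^\alpha(t+i)^{-|\alpha|-j},\qquad j\ge0 .
\end{equation}
Our key lemma is a dichotomy modeled on the standard proof of Wermer's maximality theorem \cite{wermer}. See \cite{aw} for the general theory of polynomial hulls of sets lying over the circle.

\begin{lem}\label{lem:key}
Suppose that $e_1$ is free for $E$. Exactly one of the following holds.
\begin{enumerate}
\item[(I)] Some polynomial $G$ has $\max_S|1-zG|<1$. In this case polynomials are dense in $C(S)$, the set $S$ is polynomially convex, and $E$ has no polynomial flow.
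\item[(II)] No such $G$ exists. In this case $S$ is not polynomially convex, and $E$ has a polynomial flow whose moment polynomials satisfy, with $M=\max_S|w|$,
\begin{equation}\label{eq:growth}
|m_\alpha(t)|\le\big(M(1+|t|)\big)^{|\alpha|}\qquad\text{for all }t\in\C .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal A$ be the closure of the polynomials in $C(S)$. Its characters are the evaluations at the points $\zeta\in\C^n$ with $|G(\zeta)|\le\max_S|G|$ for all polynomials $G$.

(I) We have $1/z=G\sum_{j\ge0}(1-zG)^j\in\mathcal A$. So $\mathcal A$ contains $\bar z$ and the coordinates of $\bar w$, and $\mathcal A=C(S)$ by the Stone--Weierstrass theorem. Every character is then a point of $S$, so $S$ is polynomially convex.

A polynomial flow would give a nonzero finite measure $(t+i)^{-2}d\nu_t\,dt$ on $E$. Its integral against \eqref{eq:span} is $\int m_\alpha(t)(t+i)^{-|\alpha|-j-2}dt$, which is zero, as we see by closing the contour in the upper half-plane. Since $\Pi$ is injective, this contradicts $\mathcal A=C(S)$.

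(II) Now $z$ is not invertible in $\mathcal A$, so some character vanishes at $z$. This character is not a point of $S$, so $S$ is not polynomially convex.

By assumption $|c|\le\max_S|c+zG|$ for all constants $c$ and polynomials $G$. By Hahn--Banach, the functional $c+zG\mapsto c$ extends to a measure $\mu$ on $S$ of norm $1$ and total mass $1$. Thus $\mu$ is a probability measure with
\begin{equation}\label{eq:mu}
\int zG\,d\mu=0\qquad\text{for all polynomials }G .
\end{equation}
In particular $z$ is uniformly distributed on the circle. So $\mu$ is concentrated on $S\setminus\{z=1\}=\Pi(E)$, and $t$ has density $1/(\pi(1+t^2))$. Let $\nu_t$ be the conditional law of $y$ given $t$.

The conditional expectation of $w^\alpha$ given $z$ is $g(z)=m_\alpha(t)(t+i)^{-|\alpha|}$, and $|g|\le M^{|\alpha|}$. By \eqref{eq:mu}, its Fourier coefficients of negative index vanish. Since $m_\alpha$ is real, $\bar g=z^{-|\alpha|}g$, so those of index greater than $|\alpha|$ vanish too. Hence $g$ is a polynomial in $z$ of degree at most $|\alpha|$, and $m_\alpha=(t+i)^{|\alpha|}g$ is a real polynomial in $t$ of degree at most $|\alpha|$. The maximum principle for $g$ gives \eqref{eq:growth} in the upper half-plane, and conjugation gives it in the lower one.
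\end{proof}

To pass from flows to networks, we need to know which networks are integrable. Fix an integer $D\ge0$ with $|\sigma(s)|\le C\jb{s}^D$. The next lemma localizes the differencing arguments of \cite{lu,wq}.

\begin{lem}\label{lem:units}
Every network $f\in L^p(E_\delta)$ is a polynomial of degree at most $D$ plus a linear combination of units with $\delta$-free weight vectors. If $F=\emptyset$, then $f=0$.
\end{lem}

\begin{proof}
Group the units as $f=c+\sum_{j=1}^mh_j(\xi_j\cdot x)$ with pairwise non-parallel $\xi_j\ne0$. Suppose that $\xi_1$ is not $\delta$-free. Then some unit vector $v\in E_\infty$ is at distance less than $\delta/2$ from a vector $v'\ne0$ orthogonal to $\xi_1$. Take $x_r\in E$ with $|x_r|\to\infty$ and $x_r/|x_r|\to v$. For large $r$, the set $E_\delta$ contains the ball $B(|x_r|v',\delta|x_r|/4)$. So for every ball $B$, every fixed iterated difference of $f$ has $L^p$ norm tending to zero on $B+|x_r|v'$.

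Choose $v_1,\dots,v_m$ with $\xi_1\cdot v_j=1$ for all $j$ and $\xi_j\cdot v_j=0$ for $j\ge2$. For $a\in\R$,
\[
\Delta_{av_1}\cdots\Delta_{av_m}f(x)=(\Delta_a^mh_1)(\xi_1\cdot x).
\]
This function is invariant under translation along $v'$, so it vanishes. By Fr\'echet's theorem, a continuous function with $\Delta_a^mh_1=0$ for all $a$ is a polynomial. Its degree is at most $D$ by the growth of $\sigma$.

If $F=\emptyset$, then $f$ is a polynomial and $E$ is unbounded. Were $f\ne0$, some iterated difference of $f$ would be a nonzero constant. This is impossible, since its norm tends to zero on unit balls centered at points of $E$ going to infinity.
\end{proof}

\begin{lem}\label{lem:obstruction}
Let $\nu\ne0$ be a positive measure on $E$ with $\nu(B(0,R))\le CR$ for $R\ge1$. Suppose that for every free $\xi$, the image of $\nu$ under $x\mapsto\xi\cdot x$ is a multiple of Lebesgue measure. Then networks are not universal in $L^p(E_\delta)$ for any $\delta$.
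\end{lem}

\begin{proof}
We smooth $\nu$ by a random affine map. Let $Z$ be a random $n\times(n+1)$ matrix whose density is smooth, radial and supported in the unit ball of the Frobenius norm. Let $\kappa$ be the density of its first column. Put $\varepsilon=\delta/4$ and $Ax=x+\varepsilon Z\binom{x}{1}$. By rotation invariance, the expected image of $\nu$ under $A$ has density
\[
\psi(x)=\int(\varepsilon\jb{x'})^{-n}\,\kappa\Big(\frac{x-x'}{\varepsilon\jb{x'}}\Big)\,d\nu(x') .
\]
This function is smooth, nonzero and supported in $E_\delta$. Only points $x'$ with $\jb{x'}$ comparable to $\jb{x}$ contribute, so $|\partial^\beta\psi(x)|\le C_\beta\jb{x}^{1-n-|\beta|}$.

Let $N=D+2$ and $\varphi=\partial_{x_1}^N\psi$. Then $|\varphi|\le C\jb{x}^{-n-1-D}$, so $\varphi\in L^q$. Also $\varphi\ne0$, since $\psi$ is nonzero and tends to zero at infinity. We check that $\varphi$ is orthogonal to both kinds of terms in Lemma \ref{lem:units}.

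Let $\xi$ be $\delta$-free. Then $\xi\cdot Ax=\xi'\cdot x+b'$ with $|\xi'-\xi|,|b'|\le\varepsilon|\xi|$, so $\xi'$ ranges over a compact set of free vectors. For $h\in C_c^\infty(\R)$, integration by parts gives
\[
\int h(\xi\cdot x)\varphi\,dx=(-\xi\cdot e_1)^N\,\mathbb E\int h^{(N)}(\xi'\cdot x+b')\,d\nu=0,
\]
because $\int h^{(N)}=0$. By dominated convergence, the left side also vanishes for $h(s)=\sigma(s+b)$.

Let $Q$ be a polynomial of degree at most $D$, and let $\chi\in C_c^\infty(\R^n)$ equal $1$ near $0$. Integration by parts gives $\int Q\chi(x/R)\varphi\,dx=O(R^{D-N}\cdot R)$. Letting $R\to\infty$ yields $\int Q\varphi=0$. Thus $\varphi$ is a nonzero annihilator.
\end{proof}

We can now state the criterion. It depends on neither $\sigma$ nor $p$.

\begin{thm}\label{thm:main}
Let $E\subset\R^n$ be closed and nonempty. If $F=\emptyset$, then $0$ is the only network in $L^p(E_\delta)$, for every $\delta$. Otherwise take $e_1$ free and consider the following statements:
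\begin{enumerate}
\item[(a)] networks are universal in $L^p(E_\delta)$ for some $\delta>0$;
\item[(b)] $\overline{\Pi(E)}$ is polynomially convex;
\item[(c)] $E$ has no polynomial flow.
\end{enumerate}
Then (b) and (c) are equivalent and imply (a). If $F$ is connected up to sign, all three are equivalent.
\end{thm}

\begin{proof}
The case $F=\emptyset$ is part of Lemma \ref{lem:units}. By Lemma \ref{lem:key}, both (b) and (c) are equivalent to alternative (I).

\emph{Sufficiency.} Assume (I). For small $\delta$ we have $\jb{x}\le C\jb{t}$ on $E_\delta$, and $\Pi(E_\delta)$ lies within distance $O(\delta)$ of $S$. The same polynomial $G$ therefore gives (I) for $\overline{E_\delta}$. Fix such a $\delta$, and let $\varphi\in L^q(E_\delta)$ be an annihilator.

For $r>\deg P_\pm$, the univariate network $\rho=\Delta_a^r\sigma$ decays faster than every power. By Fr\'echet's theorem we can choose $a$ so that $\rho\ne0$. Let $\xi=(1,\eta)$ with $\eta$ small, so that $\jb{x}\le C\jb{\xi\cdot x}$ on $E_\delta$. The image $\lambda$ of $\varphi\,dx$ under $x\mapsto\xi\cdot x$ then satisfies $|\lambda|([-R,R])=O(R^n)$.

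The networks $\rho(c\,\xi\cdot x+b)$ with $c\ne0$ lie in $L^p(E_\delta)$. So the convolution of $\lambda$ with every dilate of $\rho$ vanishes. The function $\hat\rho$ is smooth and is nonzero at some point other than $0$, so the tempered distribution $\hat\lambda$ is supported at $0$. Thus $\lambda$ has a polynomial density, whose degree is at most $n-1$ by the growth bound. Closing the contour in the upper half-plane gives
\[
\int\varphi(t,y)\,(t+\eta\cdot y+i)^{-n-1-j}\,dt\,dy=0,\qquad j\ge0 .
\]
Differentiating at $\eta=0$ shows that the finite measure $\varphi\,(t+i)^{-n-1}dt\,dy$ is orthogonal to all functions \eqref{eq:span}. Polynomials are dense in $C(\overline{\Pi(E_\delta)})$, so $\varphi=0$.

\emph{Necessity.} Let $(\nu_t)$ be a polynomial flow, and let $F=\Gamma\cup(-\Gamma)$ with $e_1\in\Gamma$. The measure $d\nu=d\nu_t\,dt$ satisfies $\nu(B(0,R))\le2R$. Put
\[
J(\xi,c)=\int(\xi\cdot x+c)^{-2}\,d\nu,\qquad\xi\in\Gamma,\quad\operatorname{Im}c>0 .
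\]
On $E$ we have $\jb{x}\le C|\xi\cdot x+c|$, and this persists under small complex perturbations of $(\xi,c)$. So $J$ is real-analytic. Its derivatives at $(e_1,i)$ are multiples of $\int x^\beta(t+i)^{-2-|\beta|-j}d\nu$. These vanish by contour integration, because $\int x^\beta d\nu_t$ is a polynomial in $t$ of degree at most $|\beta|$. Since $\Gamma$ is connected, $J\equiv0$.

Let $\lambda$ now be the image of $\nu$ under $x\mapsto\xi\cdot x$, with $\xi\in\Gamma$. The holomorphic function $c\mapsto\int\big(\frac1{s+c}-\frac s{1+s^2}\big)d\lambda(s)$ has derivative $-J=0$. Taking imaginary parts shows that the Poisson integral of $\lambda$ is constant, so $\lambda$ is a multiple of Lebesgue measure. The same follows for $-\xi$, and Lemma \ref{lem:obstruction} shows that (a) fails.
\end{proof}

\section{Implications for Particular Domains}
For star-shaped sets the criterion becomes elementary, and no connectedness assumption is needed.

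\begin{cor}
Let $E$ be closed and star-shaped about $0$. Networks are universal in some $L^p(E_\delta)$ if and only if $E$ has a free vector and contains no line.
\end{cor}

\begin{proof}
A free vector is necessary by Theorem \ref{thm:main}. If $E$ contains a line, apply Lemma \ref{lem:obstruction} to arc length on that line.

Conversely, let $e_1$ be free and suppose that universality fails for every $\delta$. Then $E$ has a polynomial flow. For $|t|\ge1$, the laws of $y/t$ under $\nu_t$ have uniformly bounded supports. Their moments $m_\alpha(t)/t^{|\alpha|}$ have the same limits at $+\infty$ and $-\infty$, so the laws converge weakly to the same probability measure at both ends. A point $\beta$ in its support gives $\pm(1,\beta)\in E_\infty$. Since $E$ is closed and star-shaped, $E_\infty\subset E$. So $E$ contains a line.
\end{proof}

In general, algebraic curves of every degree occur as obstructions. Call a real polynomial $P(t,y)$ of total degree $d\ge1$ \emph{hyperbolic} if the coefficient of $y^d$ is $1$ and $P(t,\cdot)$ has only real roots for every real $t$. The next result is in the spirit of the converse of Abel's theorem \cite{wood}. Hankel determinants of polynomial moments were used in a similar way by Boman \cite{boman} to study supports of Radon transforms.

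\begin{thm}\label{thm:curve}
Let $E\subset\R^2$ be closed, with $e_1$ free and $F$ connected up to sign. Suppose that $E(t)$ is finite for all $t$ in a set of positive measure. Then networks are universal in some $L^p(E_\delta)$ if and only if $E$ does not contain the real zero set of any hyperbolic polynomial.
\end{thm}

\begin{proof}
If $E$ contains such a zero set, let $\nu_t$ be the normalized counting measure on the roots of $P(t,\cdot)$, with multiplicity. By Newton's identities this is a polynomial flow, so universality fails.

Conversely, suppose that universality fails for every $\delta$. By Theorem \ref{thm:main} and Lemma \ref{lem:key}, there is a polynomial flow satisfying \eqref{eq:growth}. Consider the polynomials $H_d(t)=\det(m_{j+l}(t))_{0\le j,l<d}$. For almost every real $t$, we have $H_d(t)\ne0$ exactly when the support of $\nu_t$ has at least $d$ points. By the assumption on slices, some $H_{d+1}$ vanishes identically. Take the least such $d$. Then $d\ge1$, and almost every $\nu_t$ consists of exactly $d$ atoms.

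Let $P(t,y)=y^d+a_1(t)y^{d-1}+\dots+a_d(t)$ have these atoms as its roots. Then
\begin{equation}\label{eq:rec}
m_{j+d}+a_1m_{j+d-1}+\dots+a_dm_j=0,\qquad j\ge0 .
\end{equation}
The first $d$ equations determine the $a_l$ as rational functions of $t$ with denominator $H_d$. So \eqref{eq:rec} holds at every complex $t$ with $H_d(t)\ne0$.

At such a point the sequence $(m_j(t))_j$ satisfies no shorter recurrence. Hence $P(t,\zeta)$ is the reduced denominator of the rational function $\sum_jm_j(t)\zeta^{-j-1}$. By \eqref{eq:growth}, its roots have modulus at most $M(1+|t|)$. Therefore $|a_l(t)|\le C(1+|t|)^l$ outside a finite subset of $\C$, and $a_l$ is a polynomial of degree at most $l$. Since roots vary continuously and $E$ is closed, all roots of $P(t,\cdot)$ lie in $E(t)$ for every real $t$.
\end{proof}

For a concrete example, join two funnels by two channels:
\[
E^\gamma=\{|t|\ge1,\ |y|\le2|t|\}\ \cup\ \{|t|\le1,\ |y|=\gamma(t)\}.
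\]

\begin{cor}
If $\gamma(t)=\sqrt{1+t^2}$, networks are not universal in $L^p(E^\gamma_\delta)$ for any $\delta$. If $\gamma(t)=1+t^2/2$, they are universal for all small $\delta$.
\end{cor}

\begin{proof}
Here $F=\{|\xi_1|>2|\xi_2|\}$, so Theorem \ref{thm:curve} applies. The first set contains the zero set of $y^2-t^2-1$. A hyperbolic polynomial whose zero set lies in the second set would vanish at infinitely many points of one of the parabolas $y=\pm(1+t^2/2)$. It would then vanish on that whole parabola, which leaves the funnels. Finally, universality passes to smaller domains by restriction.
\end{proof}

These two sets contain no line, have the same topology, and agree outside a bounded region.

No bound on the degree is possible in Theorem \ref{thm:curve}. Let $Q$ be monic of degree $d$ with distinct real roots. The polynomial $P=Q(y)-tQ'(y)$ is irreducible, since it is linear in $t$ with coprime coefficients. It is hyperbolic, since $Q'/Q$ takes every nonzero real value at $d$ real points. Add its zero set to funnels wide enough to contain it for $|t|\ge1$. This gives a set with $d$ channels near which universality fails. By B\'ezout's theorem, every hyperbolic polynomial whose zeros lie in this set is divisible by $P$. So cutting a short open arc out of any one channel restores universality.

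Our last example concerns a fixed domain, without thickening. The positive half uses a localization argument of Agmon--H\"ormander type \cite{ah}.

\begin{thm}\label{thm:critical}
For every $p_0\in(1,2)$ there is an open star-shaped set $\Omega\subset\R^2$ such that ReLU networks are universal in $L^p(\Omega)$ if and only if $p\ge p_0$.
\end{thm}

\begin{proof}
Let $a=p_0-1$. Let $T\subset[0,1]$ be the middle-interval Cantor set of dimension $a$, with its natural probability measure $\theta$. For $r\le1$, intervals of length $r$ have $\theta$-measure $O(r^a)$, and $O(r^{-a})$ of them cover $T$. Put
\[
\Omega=\{(t,y):|y-\beta t|<1\text{ for some }\beta\in T\}.
\]
Its slice at $t$ has length $O(\jb{t}^a)$.

Suppose $p<p_0$. Take a nonzero $h\in C_c(-1,1)$ orthogonal to all polynomials of degree at most $2$, and let $\varphi(t,y)=\int h(y-\beta t)\,d\theta(\beta)$. This function is continuous, and it is nonzero because $\varphi(0,y)=h(y)$. The majorant $\int|h(y-\beta t)|\,d\theta$ is $O(\jb{t}^{-a})$ and vanishes off $\Omega$. It lies in $L^q$ because $a(q-1)>1$. For any ReLU network $f\in L^p(\Omega)$, Lemma \ref{lem:marginal} applied to the sheared strip gives $\int f\,h(y-\beta t)\,dt\,dy=0$ for each $\beta\in T$. By Fubini's theorem, $\varphi$ is an annihilator.

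Suppose $p\ge p_0$, and let $\varphi$ be an annihilator. Put
\[
\Sigma=\{\xi:\xi_1+\beta\xi_2=0\text{ for some }\beta\in T\}.
\]
Every $\xi\notin\Sigma$ is free for $\overline\Omega$. So $\varphi$ is orthogonal to $h(\xi\cdot x)$ for every compactly supported CPWL function $h$, and by approximation for every Schwartz function $h$. If $\hat g\in C_c^\infty(\R^2\setminus\Sigma)$, Fourier inversion in polar coordinates writes $g$ as an integral of such functions over a compact set of free vectors. Hence $\hat\varphi$ is supported in $\Sigma$.

It suffices to show that every mollification of $\varphi$ vanishes. Since $q\le q_0:=1+1/a$, we may thus assume that $\varphi\in L^{q_0}$ and that $\varphi$ vanishes off a set $\Omega'$ with $|\Omega'\cap B(0,R)|=O(R^{1+a})$ for $R\ge1$.

Choose $\chi$ with $\chi(0)=1$ and $\hat\chi\in C_c^\infty$, and let $\chi_R(x)=\chi(x/R)$. With $1/s=1/2-1/q_0>0$, we have
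\[
\|\chi_R\|_{L^s(\Omega')}=O(R^{(1+a)/s})=O(R^{(1-a)/2}).
\]
Split $\varphi$ into a compactly supported part and a part of small $L^{q_0}$ norm. H\"older's inequality then gives $\|\varphi\chi_R\|_2=o(R^{(1-a)/2})$. The Fourier transform of $\varphi\chi_R$ is supported within $O(1/R)$ of $\Sigma$, and this neighborhood meets any fixed ball in area $O(R^{a-1})$. By Plancherel and Cauchy--Schwarz,
\[
\int\varphi g=\lim_{R\to\infty}\int\varphi\chi_Rg=0\qquad\text{whenever }\hat g\in C_c^\infty(\R^2).
\]
So $\varphi=0$.
\end{proof}

\section{Conclusion}
We have found the exact reach of Lu's integrability obstruction among convex domains, for GHHs of every order. Whenever it does not apply, the model is universal, apart from the case $p=1$ on $\R^k\times K$ with $K$ bounded. Non-convex domains carry a second obstruction, the failure of polynomial convexity, and a bounded change of the domain can create or remove it.

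Two questions remain open. We proved that polynomial convexity is necessary only when the free vectors are connected up to sign, and we do not know the general criterion without this assumption. We also have no analogue of Theorem \ref{thm:main} for orders $2\le k<n$, since Lemma \ref{lem:key} relies on $t$ being a single variable.

\end{document}
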